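# When Choosing One Packet Is Order-Optimal in Age-Based Gossiping with Unreliable Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of nodes tracks a Gaussian random walk by Poisson gossiping. A reliable source supplies exact values, and an unreliable source supplies values with independent noise of a known log-concave density. We determine the least mean square error at every node of every network, up to absolute constant factors and an additive constant. It is the version age obtained by counting each unreliable packet as a fraction of a reliable one, where the fraction is given by a Hellinger distance. We then ask when nodes can reach this limit by keeping and forwarding a single packet. For dithered quantization noise and any target $\Delta\ge1$, we give a gap rule, tuned to $\Delta$ but not to the network, that has error $O(\Delta)$ wherever any protocol has error at most $\Delta$. For general log-concave noise, the answer is governed by one parameter $\Lambda$ of the noise and the target. The gap rule loses a factor $O(\Lambda^2)$ times a squared logarithm. Once $\Lambda/b$ exceeds a constant, every protocol with $b$-bit payloads loses a factor $\Omega((\Lambda/b)^{2/13})$ on some large directed network. Hence, in the worst case over directed networks and up to that logarithm, combining packets into short payloads is at most polynomially better than choosing among them.

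## I. Introduction

A set of $n$ nodes follows an event ($E$) whose state changes at random times. A reliable source ($R$) and an unreliable source ($U$) report on the event, and the nodes pass on what they hear by gossiping. Each change creates a new version, and the version age of a packet is the number of versions created since it was issued [1].

Kaswan and Ulukus [2], [3] let each node keep one packet, and prefer a reliable packet to an unreliable one unless it is more than $G$ versions older. For the fully-connected network, they showed that a larger gap $G$ gives fewer unreliable packets and a larger version age. They suggest thinking of $U$ as an inexpensive sensor whose readings are quantized or noisy.

For such a sensor, age and unreliability both contribute to one quantity, the estimation error, and two questions arise. How small can any protocol make this error? How much is lost by choosing one packet instead of combining many? Combining is the usual way to remove noise, but gossip brings the same measurement along many routes, so it may be counted many times. Choosing has no such problem.

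We answer both questions when the event is a Gaussian random walk and the noise is log-concave. We use the following *gap rule*, with parameters $W$ and $G$:

- A packet with version $v$, value $y$ and status $S$ (0 if reliable, 1 if unreliable) has score $v+Wy-GS$.
- A node that receives a packet keeps whichever of its two packets has the higher score, and forwards it unchanged.
- The node's estimate of the event is $y-(G/W)S$.

Without the term $Wy$, this is the acceptance rule of [3], apart from ties. The added term makes nodes prefer recent packets whose noise lies near the edge of its distribution. When that edge is sharp, such packets are almost reliable.

Theorem 1 reduces the optimal error on any network to an ordinary version age. Theorem 2 bounds the error of the gap rule. For a dithered quantizer and a target of at least one, the rule meets the target within an absolute constant wherever the target is achievable. Theorem 3 shows that when the edge of the noise is not sharp, every protocol with short payloads fails on some directed network, even if it was designed for that network. Quantized sensors and Gaussian sensors therefore behave in opposite ways in the worst case.

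Version age on general networks was characterized recursively in [1] and by first passage percolation in [4]; see also the survey [5]. The works [6], [7] study the accuracy of packets selected for freshness. The equality of age and mean square error for exact samples taken without regard to their values appears in [8]. Fast averaging of noisy data on networks of given dimension is studied in [9], and maxima and minima are used against double counting in [10], [11].

Several ingredients come from centralized estimation of a fixed parameter. The role of the Hellinger distance, and the change of regime when a density vanishes linearly at an endpoint, are classical [12], [13]; see [14] for recent finite-sample results. It is also known that bounded quantization noise allows faster convergence than averaging does [15]. The communication lower bounds in [16], [17] concern machines with disjoint samples, while [18] shows that duplicates make accurate counting expensive. Our converse uses conditional means of scores, as [17] does, but treats overlapping samples.

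Section II gives the model and characterizes the optimal error. Section III analyzes the gap rule and proves the converse. Section IV evaluates the results for specific sensors and networks.

## II. System Model and Optimal Error Characterization

Node $i$ transmits to node $j$ at rate $\lambda_{ij}\ge0$. The sources update node $j$ at rates $\lambda_{R,j},\lambda_{U,j}\ge0$, and $\lambda_U=\sum_j\lambda_{U,j}$. A *network* is any choice of these rates on finitely many nodes. The event changes at rate $\lambda_E>0$. All these processes are independent and Poisson, and we call them the *clocks*.

The value $\theta(t)$ of the event is zero for $t\le0$, and each change adds an independent $N(0,1)$ increment. A packet issued at time $t$ carries the current version. Its value is $\theta(t)$ if it is reliable and $\theta(t)+\xi$ if it is unreliable. The noises $\xi$ are independent, with a known log-concave density $f$ and distribution function $F$. This covers Gaussian noise, Laplace noise, and the uniform error of a quantizer with subtractive dither [19].

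A protocol specifies what nodes send when their clocks ring, and an estimate $\hat\theta_i(t)$ at each node. It may depend on the network and use timestamps, shared random coins and unlimited memory. Its error at node $i$ is
$$e_i=\limsup_{t\to\infty}\mathbb E\big(\hat\theta_i(t)-\theta(t)\big)^2 .$$
Let $e_i^*$ be the infimum of $e_i$ over all protocols, with no limit on packet size. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

For a target $\Delta\ge1$, put $\delta=\sqrt\Delta$ and
$$h(u)=1-\int\sqrt{f(y)f(y-u)}\,dy,\qquad p=p(\Delta)=\tfrac12h(\delta)\in(0,\tfrac12].$$
Marginals of log-concave functions are log-concave (Prékopa's theorem). Thus $1-h$ is even and log-concave, and $h$ is nondecreasing on $u\ge0$. Also, $\sqrt h$ is continuous and subadditive, being a multiple of the $L^2$ distance between translates of $\sqrt f$. Hence
$$h(u)\le900\rho p\qquad\text{for }\rho\ge1,\ 0\le u\le20\sqrt\rho\,\delta. \tag{1}$$

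A time interval *delivers* a source packet to node $i$ if the packet is issued in the interval and a chain of transmissions, at increasing times in the interval, leads from its first recipient to $i$. The chain may be empty. This notion depends only on the clocks.

*Mark* every reliable packet, and mark each unreliable packet independently with probability $p$. With the clocks extended to all negative times, let $T$ be the time since the issue of the latest marked packet that can reach $i$ by now. Put
$$x_i(p)=\lambda_E\,\mathbb E T.$$
This is the usual long-term version age of node $i$ for one source with rates $\lambda_{R,j}+p\lambda_{U,j}$, so it can be computed by the recursion of [1].

Disjoint intervals deliver independently. If an interval of length $s$ delivers a marked packet with probability at least $\pi$, then $\mathbb P(T>ks)\le(1-\pi)^k$. By Markov's inequality, we can always take $s=2\mathbb ET$ and $\pi=1/2$. It follows that
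$$\mathbb ET\le s/\pi,\qquad \mathbb ET^2\le C(\mathbb ET)^2. \tag{2}$$

Finally, define
$$\Delta_i=\min\{\Delta\ge1:\ x_i(p(\Delta))\le\Delta\}, \tag{3}$$
with $\Delta_i=\infty$ if the set is empty. The function $x_i(p(\Delta))$ is nonincreasing, and it is right-continuous by monotone convergence. So the condition in (3) holds exactly when $\Delta\ge\Delta_i$.

Both of our converses use a two-point argument. Fix $\rho\ge100$ and $t\ge\rho\Delta/\lambda_E$, and call $[t-\rho\Delta/\lambda_E,t]$ the *window*. Let $Z$ be the sum of the increments in the window. Let $\Omega$ consist of the clocks, the coins, all values generated before the window, $|Z|$, and the deviations of the window's increments from their mean. Put
$$\mathcal E=\{\sqrt\rho\,\delta/100\le|Z|\le10\sqrt\rho\,\delta\}.$$

**Proposition 1.** *We have $\mathbb P(\mathcal E)\ge0.93$. Given $\Omega$ and the sign of $Z$, the unreliable values issued in the window are independent, and their densities are translates of $f$. On $\mathcal E$, changing the sign moves each density by at most $20\sqrt\rho\,\delta$.*

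*Suppose that $\hat\theta$ is a function of $\Omega$ and some data. Let $d$ be the total variation distance between the laws of the data under the two signs, given $\Omega$. Then*
$$\mathbb E(\hat\theta-\theta(t))^2\ge10^{-4}\rho\Delta\;\mathbb E[\mathbf 1_{\mathcal E}(1-d)]. \tag{4}$$

**Proof:** The number $\nu$ of increments is Poisson with mean $\rho\Delta\ge100$. Chebyshev's inequality gives $\mathbb P(|Z|>10\sqrt\rho\,\delta)\le0.01$ and $\mathbb P(\nu<\rho\Delta/2)\le0.04$. Given $\nu\ge\rho\Delta/2$, the lower bound in $\mathcal E$ fails with probability at most $0.012$.

A Gaussian sample mean is independent of the deviations from it, so the sign of $Z$ is uniform given $\Omega$. After $k$ of the $\nu$ increments, the event equals an $\Omega$-measurable number plus $kZ/\nu$. This proves the statements about the values.

Finally, $(a-z)^2+(a+z)^2\ge2z^2$ for all $a$ and $z$. Integrating against the common part of the two laws shows that the conditional error is at least $Z^2(1-d)$. ∎

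**Proposition 2.** *If $\Delta\ge1$ and $e_i^*\le\Delta$, then $x_i(p(\Delta))\le C\Delta$.*

**Proof:** Take $\rho=10^5$, and let the data be all packets that the window delivers to $i$. Suppose that none is reliable and that their number is $N\le1/(7200\rho p)$. The Hellinger bound for product laws and (1) give $d^2\le2N\cdot900\rho p\le1/4$.

If this case had probability at least $1/2$, then (4) would give $e_i^*\ge2\Delta$. So with probability at least $1/2$, the window delivers a reliable packet or more than $c/p$ unreliable ones. It therefore delivers a marked packet with probability at least $c$, and (2) completes the proof. ∎

**Proposition 3.** *If $\Delta\ge1$ and $x_i(p(\Delta))\le\Delta$, then $e_i^*\le C\Delta$.*

**Proof:** Let all nodes forward all packets, with their times of issue.

*Collecting packets.* An interval of length $2\Delta/\lambda_E$ delivers a marked packet with probability at least $1/2$. Given that it delivers no reliable packet and fewer than $1/(4p)$ unreliable ones, it delivers no marked packet with probability at least $3/4$. That case thus has probability at most $2/3$.

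Join a large constant number of these intervals into a *block*. With probability at least $0.999$, a block delivers a reliable packet or $N\ge1000/p$ unreliable ones.

*Estimating from one block.* In the first case, the block outputs a reliable value. For the second case, put
$$f_\delta=f(\cdot-\delta),\qquad \varphi=\frac{f_\delta-f}{f_\delta+f},\qquad g=\int\frac{(f_\delta-f)^2}{f_\delta+f}\ge4p.$$
By log-concavity, $\varphi$ is nondecreasing where it is defined, and we extend it to a nondecreasing function on $\mathbb R$. The variables $\varphi(\xi)$ and $\varphi(\xi+\delta)$ have means $-g/2$ and $g/2$, and second moments at most $g$. By Chebyshev's inequality,
$$\sum_{k=1}^N\varphi(\xi_k)<0<\sum_{k=1}^N\varphi(\xi_k+\delta)$$
except with probability $8/(Ng)\le0.002$.

Given the values $y_k$, the block outputs $\sup\{z:\sum_k\varphi(y_k-z)\ge0\}$, or zero if this is not finite. If $\theta$ stays in $[\theta_-,\theta_+]$ during the block, the two inequalities and monotonicity place the output in $[\theta_--\delta,\theta_+]$.

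Thus each block has a success event, of probability at least $0.99$, on which its output lies in this range. These events are independent. A block that starts before time zero outputs zero and always succeeds.

*Removing failures.* Count blocks backward from $t$, and let $m_l$ be the median output of the last $2l+1$ blocks, for $l\ge0$. Call $l$ *good* if $|m_l-\theta(t)|\le2^{l+1}\delta$. If $l$ is not good, then at least $l+1$ of these blocks fail, or $\theta$ differs from $\theta(t)$ by more than $2^l\delta$ during them.

Over a period with $v$ expected changes, the increment of $\theta$ has fourth moment $3(v^2+v)$. Doob's inequality and $\Delta\ge1$ therefore give
$$\mathbb P(l\text{ is not good})\le2^{2l+1}100^{-l-1}+C(l+1)^216^{-l}. \tag{5}$$

For all large $l$ we have $m_l=0$, and there we set $z_l=0$. Going downward, let $z_l$ be the point nearest to $m_l$ within distance $6\cdot2^l\delta$ of $z_{l+1}$. Let $k$ be the least index such that every $l\ge k$ is good. Downward induction gives $z_k=m_k$, so $|z_0-\theta(t)|\le8\cdot2^k\delta$. By (5), $\mathbb E4^k\le C$. The estimate $z_0$ thus has error at most $C\Delta$. ∎

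**Theorem 1.** *For every log-concave noise density and every node $i$ of every network,*
$$c\,\Delta_i\le1+e_i^*\le C\Delta_i .$$

**Proof:** The upper bound is Proposition 3 with $\Delta=\Delta_i$. For the lower bound, take $\Delta=1+e_i^*$. Proposition 2 gives $x_i(p(C\Delta))\le x_i(p(\Delta))\le C\Delta$, so $\Delta_i\le C\Delta$. ∎

In words, at error level $\Delta$ an unreliable packet is worth about $p(\Delta)$ reliable packets, whatever the network.

## III. Gap Rule and Payload Size Analysis

The protocol in Proposition 3 forwards everything. Whether short packets suffice depends on the sharpness of the edge of $f$.

Let $J(u)=f(F^{-1}(u))$ for $0<u<1$. This function is concave, because $J'(u)=(\log f)'(F^{-1}(u))$ is nonincreasing. For a target $\Delta\ge1$, define
$$w=\frac{p}{\max\{J(p),J(1-p)\}},\qquad W=\max\{w,\delta\},\qquad\Lambda=\frac W\delta. \tag{6}$$
Here $w$ is the width of the steeper of the two tails of mass $p$, and $\Lambda$ compares it with the desired accuracy.

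After negating all values if necessary, the maximum in (6) is $J(1-p)$. Put $q=F^{-1}(1-p)$ and $G=Wq$. We run the gap rule of Section I with these parameters, which depend only on $f$ and $\Delta$. Every node starts with a reliable packet of version zero and value zero.

**Theorem 2.** *Let $f$ be log-concave and $\Delta\ge1$. On every network, at every node with $\Delta_i\le\Delta$ or $e_i^*\le\Delta$, the gap rule satisfies*
$$e_i\le C\Lambda^2\Gamma^2\Delta,\qquad\Gamma=1+\log^+(\lambda_UW^2/\lambda_E).$$
*If $f^{1/\alpha}$ is concave on its support for some $\alpha>0$, then $\Gamma$ can be replaced by $1+\alpha$.*

**Proof:** Either hypothesis gives $x:=x_i(p)\le C\Delta$, by (3) or Proposition 2.

Fix $t$. Let $D(a)$ be the value of the event $a$ versions ago minus $\theta(t)$. Given the clocks, $D$ is a standard Gaussian random walk. For a packet $k$, let $X_k$ be its version age. Put $\eta_k=\xi_k-q$ if it is unreliable and $\eta_k=0$ if it is reliable.

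The estimate from packet $k$ has error $\eta_k+D(X_k)$. Up to a common increasing affine map, its score is
$$L_k=\eta_k+D(X_k)-X_k/W.$$
Node $i$ holds a packet that maximizes $L_k$ among those that can reach it. Let $L$ be this maximum and $X$ the age of that packet, so that the error is $L+X/W$.

Let $\Phi$ be the supremum of $L_k+X_k/(2W)$ over all packets issued by time $t$. Then $X/W\le2(\Phi-L)$, so the error lies in $[L,2\Phi-L]$. Therefore
$$|\hat\theta_i(t)-\theta(t)|\le L^-+2\Phi^+. \tag{7}$$

*Bounding $L^-$.* The packets with $\eta_k\ge0$ form a marking with probability $p$. Let $X'$ be the version age of the latest one that can reach $i$. It is independent of the increments. By (2), $\mathbb EX'\le x$ and $\mathbb EX'^2\le x+Cx^2$. Since $L\ge D(X')-X'/W$ and $W^2\ge\Delta\ge1$, we get $\mathbb E(L^-)^2\le C\Delta$.

*Bounding $\Phi^+$.* We have $\Phi^+\le\Phi_1+\Phi_2$, where
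$$\Phi_1=\sup_{a\ge0}\Big(D(a)-\frac a{4W}\Big),\qquad\Phi_2=\sup_k\Big(\eta_k-\frac{X_k}{4W}\Big)^+ .$$
The martingale $\exp(D(a)/(2W)-a/(8W^2))$ gives $\mathbb P(\Phi_1>u)\le e^{-u/(2W)}$. Hence $\mathbb E\Phi_1^2\le8W^2$.

The hazard rate of $f$ is nondecreasing and equals $1/w$ at $q$. So $\mathbb P(\xi>q+u)\le e^{-u/W}$ for $u\ge0$. The expected number of unreliable packets of any given version age is at most $\lambda_U/\lambda_E$. A union bound gives
$$\mathbb P(\Phi_2>u)\le\frac{\lambda_U}{\lambda_E}\,e^{-u/W}\sum_{a\ge0}e^{-a/(4W^2)}\le\frac{5\lambda_UW^2}{\lambda_E}\,e^{-u/W}.$$
Thus $\mathbb E\Phi_2^2\le CW^2\Gamma^2$, and (7) proves the first claim.

If $f^{1/\alpha}$ is concave, the support has a finite right endpoint $y_+$, and
$$f(y)\ge f(q)\Big(\frac{y_+-y}{y_+-q}\Big)^\alpha\qquad\text{for }q\le y<y_+.$$
Integration gives $y_+-q\le(1+\alpha)w$. Hence $\Phi_2\le(1+\alpha)W$, which proves the second claim. ∎

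We now show that a large $\Lambda$ defeats all protocols with short payloads. In a *$b$-bit protocol*, each gossip transmission has a header and a payload. The header is an arbitrary function of the clocks and coins, so versions, identities and complete routes are free. The payload takes at most $2^b$ values. Nodes still receive source packets exactly and have unlimited memory.

The obstacle is a family of summaries that share part of their data, where the author of a summary cannot tell which part is shared. Fix integers $a,k\ge1$ and a set of $M=ak$ indices. A *sunflower* consists of disjoint sets $A,B_1,\dots,B_k$ of indices such that each $\mathcal S_j=A\cup B_j$ has size $a$.

To draw a *random sunflower*, first draw $\tau$ uniformly from $[1/3,2/3]$. Then draw $|A|$ from the binomial law with parameters $a$ and $\tau$, and choose the sets uniformly. Given $\tau$, each $\mathcal S_j$ is a uniform $a$-set, and $A$ contains each of its elements independently with probability $\tau$.

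**Proposition 4.** *Let $Y_1,\dots,Y_M$ be independent, and let $\varepsilon_v$ be a function of $Y_v$ with mean zero and $|\varepsilon_v|\le\gamma$. For each $a$-set $\mathcal S$, let $\Pi_{\mathcal S}$ be a function of $Y_{\mathcal S}$ with finitely many values. Let $\beta$ be the average of their entropies, in nats. For each sunflower, let $\psi$ be a function of $(\Pi_{\mathcal S_1},\dots,\Pi_{\mathcal S_k})$ with $|\psi|\le1$. Then the average of $|\mathbb E[\psi\sum_v\varepsilon_v]|$ over the random sunflower is at most*
$$3\Big(\frac1k\sum_{v=1}^M\mathbb E\varepsilon_v^2\Big)^{1/2}+C\gamma k^2(1+\beta).$$

**Proof:** *One summary.* Fix $\mathcal S$, write $\Pi=\Pi_{\mathcal S}$, and let $\beta_{\mathcal S}$ be its entropy. For $\mathcal C\subset\mathcal S$ and $v\in\mathcal S\setminus\mathcal C$, put
$$H(\mathcal C,v)=\mathbb E[\varepsilon_v\mid\Pi,Y_{\mathcal C}].$$
Pinsker's inequality and independence give
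$$\mathbb EH(\mathcal C,v)^2\le2\gamma^2I(Y_v;\Pi\mid Y_{\mathcal C}). \tag{8}$$

Let $A$ contain each element of $\mathcal S$ independently with probability $\tau\in[0,1]$. Put $H_v=H(A\setminus v,v)$ and
$$\iota(\tau)=\sum_{v\in\mathcal S}\mathbb E_A\,I(Y_v;\Pi\mid Y_{A\setminus v}),\qquad\Psi(\tau)=\sum_{v\in\mathcal S}\mathbb EH_v^2 .$$
For a set function $Q$, the Margulis–Russo formula states that
$$\frac d{d\tau}\mathbb EQ(A)=\sum_v\mathbb E[Q(A\cup v)-Q(A\setminus v)].$$
With the chain rule, it shows that $\iota$ is the derivative of $\mathbb E_AI(Y_A;\Pi)$. Hence $\int_0^1\iota\le\beta_{\mathcal S}$.

The same formula and the orthogonality of martingale increments give
$$\Psi'(\tau)=\sum_{u\ne v}\mathbb E(\nabla_uH_v)^2\ge0,$$
where $\nabla_uH_v$ is the value of $H_v$ with $u$ in $A$ minus its value with $u$ outside $A$. By (8),
$$\Psi(2/3)\le3\int_{2/3}^1\Psi\le6\gamma^2\beta_{\mathcal S}.$$

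For $\tau\in[1/3,2/3]$, put $\chi_v=1-\mathbf 1_{\{v\in A\}}/\tau$ and $\Xi=\sum_{v\in\mathcal S}\chi_vH_v$. We compute its second moment as in the Skorohod isometry for Bernoulli processes [20]. Each $\chi_v$ is centered, has variance at most 2, and is independent of $H_v$.

For $u\ne v$, condition on the $Y$'s and on the membership in $A$ of all other indices. Then $\chi_uH_v$ and $\chi_vH_u$ are independent, with means $-(1-\tau)\nabla_uH_v$ and $-(1-\tau)\nabla_vH_u$. It follows that $\mathbb E\Xi^2\le2\Psi(\tau)+\Psi'(\tau)$. Averaging over $\tau$ gives
$$\mathbb E\Xi^2\le5\Psi(2/3)\le30\gamma^2\beta_{\mathcal S}. \tag{9}$$

*Many summaries.* Fix a sunflower, and write $\Pi_j,H_{j,v},\Xi_j$ for the quantities belonging to $\mathcal S_j$. Given $Y_A$, the pairs $(Y_{B_j},\Pi_j)$ are independent. Therefore
$$\mathbb E[\psi\varepsilon_v]=\mathbb E[\psi H_{j,v}]\qquad\text{for }v\in B_j.$$
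Indices outside the sunflower contribute zero. For $u\in A$, define
$$\omega_u=\mathbb E[\psi\varepsilon_u]-\sum_j\mathbb E[\psi H_{j,u}].$$
Substituting these relations gives the identity
$$\mathbb E\Big[\psi\sum_v\varepsilon_v\Big]=\frac1\tau\,\mathbb E\Big[\psi\sum_{u\in A}\varepsilon_u\Big]+\sum_j\mathbb E[\psi\Xi_j]-\frac{1-\tau}\tau\sum_{u\in A}\omega_u. \tag{10}$$

Each index lies in $A$ with probability at most $1/k$. So the first term on the right has average absolute value at most $3(\sum_v\mathbb E\varepsilon_v^2/k)^{1/2}$. By (9), that of the second term is at most $k\gamma\sqrt{30\beta}$.

*The interaction terms.* Fix $u\in A$ and put $I_j=I(Y_u;\Pi_j\mid Y_{A\setminus u})$. Let $\mathbb E^0$ refer to the law under which $Y_u,\Pi_1,\dots,\Pi_k$ are independent given $Y_{A\setminus u}$, with their true conditional marginals. With respect to it, the true law has density $\prod_j\ell_j$, where
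$$\ell_j=\frac{\mathbb P(\Pi_j\mid Y_A)}{\mathbb P(\Pi_j\mid Y_{A\setminus u})}.$$
Under $\mathbb E^0$ and given $Y_A$, the $\ell_j$ are independent with mean one. Put $t_j=\mathbb E^0[\,|\ell_j-1|\mid Y_A]$. Pinsker's inequality gives $\mathbb Et_j^2\le2I_j$.

Averaging over $Y_u$ under $\mathbb E^0$ turns $\varepsilon_u$ into $0$, turns $\ell_j$ into $1$, and turns $\varepsilon_u\ell_j$ into $H_{j,u}$. The expansion
$$\prod_j\ell_j=1+\sum_j(\ell_j-1)+\sum_{j<l}(\ell_j-1)(\ell_l-1)\prod_{m<j}\ell_m$$
therefore gives
$$\Big|\mathbb E[\psi\varepsilon_u]-\sum_j\mathbb E^0[\psi H_{j,u}]\Big|\le\gamma\sum_{j<l}\mathbb E[t_jt_l].$$
Telescoping the product over $l\ne j$ similarly gives
$$\big|\mathbb E[\psi H_{j,u}]-\mathbb E^0[\psi H_{j,u}]\big|=\Big|\mathbb E^0\Big[\psi H_{j,u}\ell_j\Big(\prod_{l\ne j}\ell_l-1\Big)\Big]\Big|\le\sum_{l\ne j}\mathbb E\big[|H_{j,u}|\,t_l\big].$$
By the Cauchy–Schwarz inequality and (8),
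$$|\omega_u|\le3\gamma\sum_{j\ne l}\sqrt{I_jI_l}\le3\gamma k\sum_jI_j.$$

Given $\mathcal S_j$ and $\tau$, the sum of $I_j$ over $u\in A$ has mean $\tau\iota(\tau)$. Its overall mean is thus at most $2\beta$. Hence $\sum_{u\in A}|\omega_u|$ has average at most $6\gamma k^2\beta$, and (10) completes the proof. ∎

**Theorem 3.** *Let $f$ be log-concave, $\Delta\ge1$, $b\ge1$ and $\Lambda\ge Cb$. There is a directed network on which every $b$-bit protocol has a node $i$ with $\Delta_i\le\Delta$ and*
$$e_i\ge c\,(\Lambda/b)^{2/13}\,\Delta .$$

**Proof:** Measure time in units of $\Delta/\lambda_E$. Put
$$\rho=c_0(\Lambda/b)^{2/13},\qquad\kappa=K\rho,\qquad k=\lceil K\rho^2\rceil.$$
Below we choose a large absolute constant $K$ and then a small one $c_0$. With a suitable $C$, the hypothesis then ensures $\rho\ge100$ and $\Lambda=w/\delta$.

*The network.* The reliable rates are zero. There are four kinds of nodes, and every link has rate 50.

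- Each of $M=ak$ *sensors* receives unreliable packets at rate $50/(pM)$. No other node is updated by a source.
- For each $a$-set $\mathcal S$ of sensors, a *collector* has a link from every sensor in $\mathcal S$.
- Each collector has one outgoing link, which leads to its own *repeater*.
- For each sunflower, a *terminal* has links from the repeaters of $\mathcal S_1,\dots,\mathcal S_k$.

Take $a$ so large that, with probability at least $0.97$, no sensor receives two packets in a window of length $\rho$.

Call a terminal *good* if $|A|\le3a/4$. Since $\mathbb E|A|=a/2$, the terminal of the random sunflower is good with probability at least $1/3$. The sensors of a good terminal receive marked packets at total rate at least $50/4$, and they are three links away from it. An interval of length $7/50$ thus delivers a marked packet with probability at least $(1-e^{-1})^4>1/7$. By (2), $\mathbb ET\le1$. Hence $\Delta_i\le\Delta$ at every good terminal.

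*Reduction to summaries.* Fix a protocol and a time $t\ge\rho$, and use the notation of Proposition 1. Let $\mathcal E'$ be the part of $\mathcal E$ on which no sensor receives two packets in the window. Then $\mathbb P(\mathcal E')\ge0.9$. Condition on a value of $\Omega$ in $\mathcal E'$.

Let $Y_v$ be the value that sensor $v$ receives in the window, or zero if there is none. The payloads sent by collector $\mathcal S$ in the window form a function $\Pi_{\mathcal S}$ of $Y_{\mathcal S}$. Under any law of the $Y$'s, its entropy is at most $b$ times the number of its transmissions. Let $\bar\beta$ be the average of this bound over $\mathcal S$, so that $\mathbb E\bar\beta=50b\rho$.

A terminal's estimate is a function of $\Omega$ and $\Pi_{\mathcal S_1},\dots,\Pi_{\mathcal S_k}$. We take these summaries as the data in Proposition 1. For each terminal, choose a function $\psi$ of the data, with $|\psi|\le1$, whose means under the two signs differ by $2d$.

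A received value $Y_v$ has density $f_+$ or $f_-$, according to the sign. Replace each such density by $f_s=(1-s)f_-+sf_+$, keeping the values independent. Put $\zeta_v=((f_+-f_-)/f_s)(Y_v)$, and put $\zeta_v=0$ at sensors without a packet. Differentiating the product density in $s$ gives
$$2d=\int_0^1\mathbb E_s\Big[\psi\sum_v\zeta_v\Big]ds. \tag{11}$$

*Truncation.* Since $J$ is concave and nonnegative, $J(p/\kappa)\le2J(p)\le2p/w$. For $u\ge p/\kappa$, it follows that
$$J'(u)\le J(u)/u\le2\kappa/w.$$
Let $\mathcal B=[F^{-1}(p/\kappa),F^{-1}(1-p/\kappa)]$. The last bound says that $\log f$ and $\log F$ have slope at most $2\kappa/w$ to the right of the left end of $\mathcal B$. Symmetrically, $\log f$ and $\log(1-F)$ have slope at least $-2\kappa/w$ to the left of its right end.

The translates $f_+$ and $f_-$ are at most $20\sqrt\rho\,\delta$ apart. Put
$$\gamma_0=\frac{2\kappa}w\cdot20\sqrt\rho\,\delta=\frac{40K\rho^{3/2}}\Lambda,$$
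which is at most $1/2$ when $c_0$ is small. Let $\mathcal R$ be the intersection of the two corresponding translates of $\mathcal B$. On $\mathcal R$ we have $|\log(f_+/f_-)|\le\gamma_0$. Outside $\mathcal R$, each of $f_\pm$ has mass at most $(1+e^{\gamma_0})p/\kappa\le3p/\kappa$.

Let $\varepsilon_v$ be $\zeta_v\mathbf 1_{\{Y_v\in\mathcal R\}}$ minus its mean under $\mathbb E_s$. Since $\mathbb E_s\zeta_v=0$,
$$|\varepsilon_v|\le4\gamma_0,\qquad\mathbb E_s|\zeta_v-\varepsilon_v|\le12p/\kappa.$$
Also, by (1),
$$\mathbb E_s\varepsilon_v^2\le\int_{\mathcal R}\frac{(f_+-f_-)^2}{f_s}\le C\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le C\rho p.$$

*Conclusion.* Apply Proposition 4 to the $\varepsilon_v$ for each $s$ in (11), and then average over $\Omega$. The expected number of source packets in the window is $50\rho/p$. Averaged over the random terminal, we obtain
$$\mathbb E[\mathbf 1_{\mathcal E'}d]\le C\Big(\frac\rho\kappa+\frac\rho{\sqrt k}+\gamma_0k^2b\rho\Big)\le C\Big(K^{-1/2}+\frac{K^3b\rho^{13/2}}\Lambda\Big).$$
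Since $b\rho^{13/2}/\Lambda=c_0^{13/2}$, we can choose $K$ and then $c_0$ to make this at most $0.1$.

Some good terminal therefore has $\mathbb E[\mathbf 1_{\mathcal E'}d]\le0.3$. By (4), its error at time $t$ is at least $6\cdot10^{-5}\rho\Delta$. There are finitely many terminals, so one of them satisfies this bound at arbitrarily large times. ∎

Say that a protocol has *ratio* $r$ on a network if $e_i\le r\Delta$ at every node with $\Delta_i\le\Delta$. By Theorem 1, the ratio compares the protocol with the best possible one at error level $\Delta$.

**Corollary 1.** *Fix a log-concave $f$ and $\Delta,b,r\ge1$. Suppose that every directed network has a $b$-bit protocol of ratio $r$, possibly designed for that network. Then the gap rule, with the same parameters on all networks, has ratio at most $Cb^2r^{13}\Gamma^2$. If $f^{1/\alpha}$ is concave on its support, then $\Gamma$ can be replaced by $1+\alpha$.*

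**Proof:** By Theorem 3, either $\Lambda<Cb$ or $r\ge c(\Lambda/b)^{2/13}$. In both cases $\Lambda\le Cbr^{13/2}$. Now apply Theorem 2. ∎

The exponents in Theorems 2 and 3 do not match, and the network in Theorem 3 is directed and very large. We claim no such converse for undirected or symmetric networks.

## IV. Results for Specific Sensors and Networks

*Quantized sensors.* For a dithered quantizer with step $Q$, the noise is uniform on an interval of length $Q$. Then $p=\frac12\min\{1,\delta/Q\}$ and $w=pQ\le\delta/2$, so $\Lambda=1$. The density is concave on its support. By Theorem 2, **the one-packet gap rule has error at most $C\Delta$ at every node of every network at which any protocol has error at most $\Delta$**, for each $\Delta\ge1$. The constant does not depend on $n$, $Q$, $\Delta$ or the rates.

For $Q\ge1$, all error levels can be served together with $\lceil\log_2Q\rceil+2$ packets per transmission. Run the gap rules for $\Delta=4^j$, $0\le j\le\lceil\log_2Q\rceil$, alongside the rule that keeps the freshest packet. The latter has error at most $x_i(1)+Q^2\le\Delta_i+Q^2$. A node that knows its $\Delta_i$ can read the appropriate packet and obtain $e_i\le C(1+e_i^*)$.

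*The threshold.* Let $f(y)$ be proportional to $(1-y^2/Q^2)^\alpha$ on $(-Q,Q)$, with $\alpha>0$, and put $\epsilon=\delta/Q\le1/2$. Points within $2\delta$ of an endpoint contribute order $\epsilon^{1+\alpha}$ to $h(\delta)$. For small $\epsilon$, the remaining points contribute order $\epsilon^2\int_\epsilon^1u^{\alpha-2}du$. Also, $w\asymp Qp^{1/(1+\alpha)}$. With constants depending on $\alpha$,
$$\Lambda\asymp\begin{cases}1,&\alpha<1,\\ \sqrt{\log(1/\epsilon)},&\alpha=1,\\ \epsilon^{-(\alpha-1)/(\alpha+1)},&\alpha>1.\end{cases}$$
So the gap rule has bounded ratio on all networks when $\alpha<1$, and at most logarithmic ratio when $\alpha=1$. When $\alpha>1$ and $\epsilon$ is small, every protocol with $b\le\sqrt\Lambda$ loses a power of $1/\epsilon$ on some directed network.

Gaussian noise of variance $\sigma^2$ behaves like the case $\alpha>1$. With $\epsilon=\delta/\sigma\le1/2$, it has $p\asymp\epsilon^2$ and $\Lambda\asymp1/(\epsilon\sqrt{\log(1/\epsilon)})$.

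*Standard networks.* Let $\lambda_E=1$, $\lambda_{R,j}=1/n$ and $\lambda_{U,j}=1$, with $n\ge2$ and noise variance $\sigma^2\ge4$. Each node gossips at total rate one, divided equally among its neighbors. Put $\mu=1/n+p$. Then $x_i(p)$ has order $1/\mu$ without links, $\mu^{-1/(m+1)}$ on a torus of fixed dimension $m$ with equal sides, and $\log(2/\mu)$ on the fully-connected network.

These are the scaling laws of [1], [4] with a general source rate. For the lower bounds, the expected number of marked packets delivered in time $s$ is $O(\mu s(1+s)^m)$ on the torus and at most $\mu se^s$ on the fully-connected network. For the upper bound on the torus, apply (2) to a packet issued within distance and time $O(\mu^{-1/(m+1)})$. On the fully-connected network, the set of nodes that can reach $i$ grows to size $1/(2\mu)$ in expected backward time $O(\log(2/\mu))$, and then receives marked packets at rate at least $1/2$.

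For comparison, consider a *value-blind* rule, which chooses packets only by version and status, as in [3], and reports the value held. A reliable packet then has error equal to its version age, and an unreliable packet has error at least $\sigma^2$. By (2), $\mathbb P(T>\mathbb ET/2)\ge1/2$, so the error is at least $c\min\{x_i(0),\sigma^2\}$. Solving (3) gives the other two columns of the following table, which lists orders of growth.

| Network | Value-blind rule (lower bound) | $1+e_i^*$, quantized sensor | $1+e_i^*$, Gaussian sensor |
|---|---|---|---|
| No links | $\min\{n,\sigma^2\}$ | $\min\{n,\sigma^{2/3}\}$ | $\min\{n,\sigma\}$ |
| Torus of dimension $m$ | $\min\{n^{1/(m+1)},\sigma^2\}$ | $\min\{n^{1/(m+1)},\sigma^{2/(2m+3)}\}$ | $\min\{n^{1/(m+1)},\sigma^{2/(m+2)}\}$ |
| Fully-connected | $\min\{\log n,\sigma^2\}$ | $\log\min\{n,\sigma\}$ | $\log\min\{n,\sigma\}$ |

The gap rule attains the quantized column with one packet per node. On a large ring, for example, adding the term $Wy$ to the score lowers the error from order at least $\sigma^2$ to the optimal order $\sigma^{2/5}$.
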